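# An Adaptive Frank–Wolfe Algorithm with $\log^2(1/\varepsilon)$ Complexity for Regular Nonsmooth Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonsmooth convex function over a compact convex set. The set is accessed through linear minimization, and subgradients are requested only at feasible points. We assume a quantitative form of strict complementarity and an error bound for the optimality conditions, both with a constant $K$. An adaptive variant of the Frank–Wolfe method then finds a certified $\varepsilon$-solution in $K^{O(1)}\log^2(2/\varepsilon)$ oracle calls. The polynomial in $K$ has a large degree, but the dimension does not otherwise enter. The method needs bounds on the diameter and the Lipschitz constant, does not need $K$, and stores a constant number of vectors. For every convex semialgebraic problem, the result applies, with some $K$, to almost every shift and linear perturbation of the objective. In high dimension the order $\log^2(1/\varepsilon)$ is optimal for each of the two oracles, even among randomized methods.

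## Introduction

The conditional gradient method of Frank and Wolfe [1] replaces projection onto the feasible set by minimization of a linear function over it. A survey is given in [2]. For smooth convex objectives its error is $O(1/k)$. Under quadratic growth, geometric convergence is known for interior solutions [3] and, for modified methods, on polytopes [4] and the spectrahedron [5].

Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodskii [6] studied a version that selects the smoothness parameter adaptively. They had two aims: to guarantee geometric decrease of the error, and to make the method applicable to nonsmooth problems. Their geometric rate requires an interior solution and bounded smoothness estimates. In their experiments on the nonsmooth smallest enclosing ball problem, these estimates blow up and the method stalls. An example of Nesterov [7] shows that no choice of step sizes repairs the classical method in general. This leaves the question of whether any method of Frank–Wolfe type can meet both aims at once.

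The known dimension-free bounds for general nonsmooth problems are polynomial in $1/\varepsilon$. With feasible subgradient queries, $O(\varepsilon^{-4})$ linear minimizations suffice [8]. Queries outside the set reduce this to $O(\varepsilon^{-2})$ [9, 10], which is optimal without further assumptions [11]. Halbey, Welzel and Pokutta [12] obtain logarithmic dependence on $\varepsilon$ with feasible queries. Their localization method pays a factor $n^2\log n$ in dimension $n$ and retains past oracle answers. The closest result to ours is that of Davis and Jiang [13] for unconstrained, possibly nonconvex problems. They prove a local dimension-free bound $O(\log^3(1/\varepsilon))$ under quadratic growth and a smooth substructure assumption.

We answer the question for *regular* problems, meaning those that satisfy the strict complementarity and error bound conditions of Definition 1. The solution may lie simultaneously on a kink of the objective and on a face of a nonpolyhedral set. Theorem 1 gives a global bound of order $\log^2(1/\varepsilon)$ with feasible queries. Theorem 2 shows that regularity is generic for semialgebraic problems. Theorem 3 shows that the exponent 2 cannot be lowered in high dimension, so there is no dimension-free geometric rate on this class.

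Several ideas come from earlier work. The splitting into sharp and smooth directions is the $\mathcal{VU}$-decomposition of [14]. Davis and Jiang [13] combine subgradients so that their sharp components cancel geometrically. We do this for both oracles, using the residual rescaling familiar from the approximate Carathéodory problem [15]. Our basic recursion is a relative of online Frank–Wolfe [8] and has the same $\varepsilon^{-4}$ rate. The genericity proof follows the approach of [16], and the lower bound uses random embeddings as in [17].

The paper has three sections. The first states the problem and the assumptions. The second describes and analyses the algorithm. The third contains examples, the genericity theorem and the lower bound.

## 1. General scheme of the Frank–Wolfe algorithm

We consider the problem
$$f^*=\min_{x\in Q}f(x),\tag{1}$$
where $Q\subset\mathbb R^n$ is compact and convex and $f:\mathbb R^n\to\mathbb R$ is convex. Norms are Euclidean. After rescaling by known bounds, we assume that $\operatorname{diam}Q\le1$ and that all subgradients of $f$ at points of $Q$ have norm at most $1/2$.

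### 1.1. The classical method and its oracles

We are given a point $x_0\in Q$ and two oracles. The first returns $\operatorname{LMO}_Q(v)\in\arg\min_{s\in Q}\langle v,s\rangle$. The second, at a point $y\in Q$, returns $f(y)$ and some $g\in\partial f(y)$. Equivalently, it returns the linearization $\ell_y=f(y)+\langle g,\cdot-y\rangle$. The classical method moves from $y$ towards $\operatorname{LMO}_Q(g)$.

We call an affine minorant of a convex function a *cut*. A point $x\in Q$ and a cut $\ell$ of $f$ give the computable bound
$$G(x,\ell):=f(x)-\min_Q\ell\ \ge\ f(x)-f^*.$$

The LMO is itself a first-order oracle, for the convex function
$$\sigma(v)=\max_{s\in Q}\langle v,-s\rangle .$$
We identify a point $x\in Q$ with the cut $v\mapsto-\langle v,x\rangle$ of $\sigma$. The linearization of $\sigma$ at $v$ is then the point $\operatorname{LMO}_Q(v)$.

### 1.2. Regular problems

A *solution pair* $(x^*,g^*)$ satisfies $g^*\in\partial f(x^*)$ and $x^*\in\arg\min_Q\langle g^*,\cdot\rangle$. Such a pair always exists. It defines two nonnegative convex functions,
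$$\varphi_1(u)=f(x^*+u)-f^*-\langle g^*,u\rangle,\qquad \varphi_2(u)=\max_{s\in Q}\langle g^*+u,\,x^*-s\rangle .$$
These are the remainders of $f$ at $x^*$ with slope $g^*$, and of $\sigma$ at $g^*$ with slope $-x^*$.

**Definition 1.** Let $K\ge2$. Problem (1) is *$K$-regular* if some solution pair has the following two properties.

**(R1) Strict complementarity.** For $i=1,2$ there is a subspace $W_i$, with orthogonal projector $P_i$, such that
$$\varphi_i(u)\ge\|P_iu\|/K\quad(u\in\mathbb R^n),\qquad \varphi_i(u)\le K\|u\|^2\quad(u\in W_i^\perp).$$

**(R2) Error bound.** Whenever $z,v\in\mathbb R^n$, $g\in\partial f(z)$ and $x\in\arg\min_Q\langle v,\cdot\rangle$,
$$\|x-x^*\|+\|g-g^*\|\le K\big(\|x-z\|+\|g-v\|\big).$$

The first inequality in (R1) says that $\partial f(x^*)$ contains a ball of radius $1/K$ about $g^*$ parallel to $W_1$. Likewise, the face of $Q$ exposed by $g^*$ contains such a ball about $x^*$ parallel to $W_2$. The second inequality bounds the curvature in the remaining directions, at the solution only. The method is given neither $K$ nor the subspaces.

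For $(x,v,z,g)$ as in (R2), expanding the definitions gives
$$\varphi_1(z-x^*)+\big(f^*-\ell_z(x^*)\big)+\varphi_2(v-g^*)+\langle g^*,x-x^*\rangle=\langle g-g^*,z-x\rangle+\langle g-v,x-x^*\rangle,\tag{2}$$
where $\ell_z$ has slope $g$. All four terms on the left are nonnegative, and the first two sum to $\langle g-g^*,z-x^*\rangle$.

We write $g\in\partial_\Delta f(z)$ if $f\ge f(z)+\langle g,\cdot-z\rangle-\Delta$.

**Lemma 1.** *Let the problem be $K$-regular.*

*(a) If $g\in\partial_\Delta f(z)$, $x\in Q$ and $\langle v,x\rangle\le\min_Q\langle v,\cdot\rangle+\Delta$, then*
$$\|x-x^*\|+\|g-g^*\|\le K\big(\|x-z\|+\|g-v\|+5\sqrt\Delta\big).$$

*(b) The set $P_1(Q-x^*)$ contains the ball of radius $r:=1/(25K^3)$ about $0$ in $W_1$.*

*Proof.* (a) The Brøndsted–Rockafellar theorem [18] states that, for a closed proper convex $h$ and $g\in\partial_\Delta h(z)$, there is $\tilde g\in\partial h(\tilde z)$ with $\|\tilde z-z\|\le\sqrt\Delta$ and $\|\tilde g-g\|\le\sqrt\Delta$. Apply it to $f$ and to the indicator function of $Q$. Then use (R2) and $4K+2\le5K$.

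(b) Let $e\in W_1$ be a unit vector and put $m=\max_{s\in Q}\langle e,x^*-s\rangle$. By (R1), $g=g^*+e/K$ belongs to $\partial f(x^*)$. The point $x^*$ minimizes $\langle g,\cdot\rangle$ over $Q$ up to $m/K$. Part (a) gives $1/K\le5K\sqrt{m/K}$, so $m\ge r$. Since $e$ is arbitrary, the claim follows by separation. ∎

## 2. Theoretical analysis of the adaptive algorithm

Near a solution, subgradients and LMO answers still fluctuate by amounts of order one. We will replace them, at logarithmic cost, by convex combinations whose fluctuations are proportional to the current distance to the solution. With these combinations, a slow general-purpose recursion halves that distance in a number of steps that does not depend on it.

In this section $O(X)$ denotes a quantity of absolute value at most $K^CX$, where $C$ is an absolute constant. A parameter is *small* if it is at most $K^{-C_0}$ for a sufficiently large absolute constant $C_0$.

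### 2.1. The case of convex problems

For $\eta>0$ and $0<\theta\le2/3$, consider the recursion
$$z_{t+1}=z_t+\theta(s_t-z_t),\qquad v_{t+1}=v_t+\theta(g_t-v_t)+\frac\theta\eta(s_t-z_t).\tag{3}$$
One should think of $g_t$ as a subgradient at $z_t$ and of $s_t$ as $\operatorname{LMO}(v_t)$. Bars denote averages over $t=0,\dots,T-1$.

**Lemma 2.** *Let $a,b,g_t,s_t$ be arbitrary vectors. Put*
$$q_t=v_t-b-\frac{z_t-a}{\eta},\qquad \Phi_t=\frac\eta2\big(\|q_t\|^2+\|v_t-b\|^2\big).$$
*Then*
$$\langle g_t-b,z_t-a\rangle+\langle v_t-b,a-s_t\rangle\le\frac{\Phi_t-\Phi_{t+1}}\theta+\eta\|g_t-b\|^2+\frac\theta\eta\|s_t-z_t\|^2 .$$

*Proof.* By translation assume $a=b=0$, and drop the index $t$. Since $q_{t+1}=q+\theta(g-v)$,
$$\frac{\Phi_{t+1}-\Phi_t}\theta=-\langle g,z\rangle+\langle v,s\rangle+2\eta\langle v,g-v\rangle+\frac{\eta\theta}2\Big(\|g-v\|^2+\Big\|g-v+\frac{s-z}\eta\Big\|^2\Big).$$
The last term is at most $\frac32\eta\theta\|g-v\|^2+\frac\theta\eta\|s-z\|^2$. Also $2\langle v,g-v\rangle\le\|g\|^2-\|g-v\|^2$. The claim follows because $\theta\le2/3$. ∎

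Let $h$ be a convex function, and let $S$ be a compact convex set of diameter at most 1 equipped with an LMO. For $z\in S$ and $0<\alpha\le1$ put
$$S_{z,\alpha}=z+\alpha(S-z)\subset S .$$
One call to the LMO of $S$ implements the LMO of $S_{z,\alpha}$.

For a vector $c$ and an accuracy $\gamma\in(0,1]$, the procedure $\operatorname{Solve}(z,\alpha,c)$ runs (3) from $z_0=z$, $v_0=0$ with
$$s_t=\operatorname{LMO}_{S_{z,\alpha}}(v_t),\quad g_t=\nabla\ell_{z_t}-c,\quad \eta=\frac{\gamma\alpha}{12},\quad\theta=\frac{\gamma^2}{36},\quad T=\lceil648\gamma^{-4}\rceil .$$
Here $\ell_{z_t}$ is the linearization of $h$ at $z_t\in S_{z,\alpha}$. The procedure returns $\bar z$ and the average $\bar\ell$ of these linearizations.

**Lemma 3.** *If all subgradients of $h$ on $S$ are within distance 2 of $c$, then*
$$h(\bar z)-\langle c,\bar z\rangle\le\bar\ell(u)-\langle c,u\rangle+\gamma\alpha\qquad\text{for all }u\in S_{z,\alpha}.\tag{4}$$

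*Proof.* Apply Lemma 2 with $a=u$ and $b=0$. We have $\langle v_t,u-s_t\rangle\ge0$ and $\Phi_0\le\alpha^2/(2\eta)$. Hence the average of $\langle g_t,z_t-u\rangle$ is at most
$$\frac{\alpha^2}{2\eta\theta T}+4\eta+\frac{\theta\alpha^2}\eta\le\gamma\alpha .$$
Now use $\langle g_t,z_t-u\rangle=h(z_t)-\ell_{z_t}(u)-\langle c,z_t-u\rangle$ and the convexity of $h$. ∎

### 2.2. Cuts with nearly optimal slope

Assume from now on that the problem is $K$-regular. We treat two settings together.

| $h$ | $a$ | $b$ | $\varphi$, $W$, $P$ | query point $y$ | $S$ |
|---|---|---|---|---|---|
| $f$ | $x^*$ | $g^*$ | $\varphi_1$, $W_1$, $P_1$ | in $Q$ | $Q$ |
| $\sigma$ | $g^*$ | $-x^*$ | $\varphi_2$, $W_2$, $P_2$ | arbitrary | ball of radius $1/2$ about $y$ |

In both settings the subgradients of $h$ on $S$ are within distance 1 of $b$. Write $u_\perp=u-Pu$.

For a cut $\ell$ of $h$, let $\operatorname{err}(\ell)=h(a)-\ell(a)\ge0$. Call $\ell$ *$\rho$-accurate* if
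$$\|\nabla\ell-b\|\le\rho\quad\text{and}\quad\operatorname{err}(\ell)\le\rho^2 .$$
For a point $x\in Q$, regarded as a cut of $\sigma$, this means $\|x-x^*\|\le\rho$ and $\langle g^*,x-x^*\rangle\le\rho^2$.

By (R1), $\langle\nabla\ell-b,u\rangle-\operatorname{err}(\ell)\le K\|u\|^2$ for $u\in W^\perp$. Maximizing over $u$ gives
$$\|(\nabla\ell-b)_\perp\|^2\le4K\operatorname{err}(\ell).\tag{5}$$
We also use the envelope
$$\hat\varphi(u)=\min_{u'}\big\{\varphi(u')+\|u-u'\|^2\big\}.$$
It is convex and satisfies $0\le\hat\varphi(u)\le\min\{\varphi(u),\|u\|^2\}$.

---

**Algorithm 1.** The procedure $\operatorname{Cut}_h(y,\ell^\circ,\rho,\delta)$.

*Input:* a point $y$, a cut $\ell^\circ$ with slope $w$, a radius $\rho>0$, and $\delta\in(0,1/4]$. All calls of Solve use $\gamma=\delta^4$.

1. If $\rho>\delta^5$, return $\ell_y$.
2. Put $\Gamma=h(y)-\ell^\circ(y)$. If $\Gamma\ge\delta^4\rho$, return $(1-\lambda)\ell^\circ+\lambda\ell_y$, where $\lambda=3\rho^2/\Gamma$.
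3. Put $z=y$ and $\alpha=\delta^3\rho$. While $\alpha\ge2\rho^2/\delta^2$, replace $z$ by the point returned by $\operatorname{Solve}(z,\alpha,w)$ and then halve $\alpha$.
4. Let $m$ be the largest integer with $\delta^{m+3}\ge\rho$, and put $c_0=w$. For $i=0,\dots,m$ set
$$(y_i,\ell_i)=\operatorname{Solve}(z,\alpha,c_i),\qquad c_{i+1}=w-(\nabla\ell_i-c_i)/\delta .$$
5. Return $\sum_{i=0}^m\delta^i\ell_i\big/\sum_{i=0}^m\delta^i$.

---

In step 2 we have $\lambda\le3\delta<1$. Thus the output is always a convex combination of $\ell^\circ$ and linearizations at points of $S$. In particular, for $h=\sigma$ and $\ell^\circ\in Q$ it is a point of $Q$. Step 3 moves towards the kink of $h$, and step 4 cancels the $W$-component of the slope one digit at a time.

The procedure is unaffected by translating the variable or by adding the same affine function to $h$ and its cuts. In the next lemma, and in the proof of Lemma 5, we therefore normalize $a=b=0$ and $h=\varphi$. A cut with slope $e$ then has the form $\ell(u)=\langle e,u\rangle-\operatorname{err}(\ell)$.

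**Lemma 4.** *Let $\delta$ be small and $\|y\|\le\rho\le\delta^5$. Suppose that $z\in S$ and*
$$\|z\|\le2\rho,\qquad\frac{\rho^2}{\delta^2}\le\alpha\le\delta^3\rho,\qquad\|Pz\|\le\frac{r\alpha}2,\qquad\|Pc\|\le\frac1{2K},\qquad\|c_\perp\|\le\delta^2 .$$
*Let $(\bar z,\bar\ell)=\operatorname{Solve}(z,\alpha,c)$ with $\gamma=\delta^4$, and put $e=\nabla\bar\ell$ and $H=\delta^2\alpha$. Then*
$$\|P\bar z\|=O(H),\qquad\operatorname{err}(\bar\ell)=O(H),\qquad\|e_\perp\|=O(\sqrt H),\qquad\|P(e-c)\|=O(\delta^2).$$

*Proof.* The set $PS$ contains the ball of radius $r$ about $0$ in $W$. For $h=f$ this is Lemma 1(b), and for $h=\sigma$ it follows from $\|y\|\le1/4$. Hence $PS_{z,\alpha}$ contains the ball of radius $r\alpha/2$ about $0$ in $W$. All points of $S_{z,\alpha}$ have norm at most $3\rho$, and $\rho^2\le H$.

Since $\|c\|\le1$, inequality (4) holds. Combining it with $|\langle c_\perp,\bar z-u\rangle|\le H$ and (R1), we obtain
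$$\frac{\|P\bar z\|}{2K}\le\varphi(\bar z)-\langle Pc,\bar z\rangle\le\bar\ell(u)-\langle Pc,u\rangle+2H\qquad(u\in S_{z,\alpha}).\tag{6}$$

First choose $u$ with $Pu=0$. Then $\bar\ell(u)\le\varphi(u)\le9K\rho^2$, which gives the first estimate. For the same $u$, (5) and (6) give
$$0\le\bar\ell(u)+2H\le6\rho\sqrt{K\operatorname{err}(\bar\ell)}-\operatorname{err}(\bar\ell)+2H .$$
This gives the second estimate, and (5) gives the third.

Finally, choose $u$ so that $Pu$ has length $r\alpha/2$ and is opposite to $P(e-c)$. Then (6) yields
$$\frac{r\alpha}2\|P(e-c)\|\le3\rho\|e_\perp\|+2H=O(\delta^2\alpha).\qquad∎$$

**Lemma 5.** *Let $\delta$ be small, $\|y-a\|\le\rho$, and let $\ell^\circ$ be $\rho$-accurate. Then $\ell=\operatorname{Cut}_h(y,\ell^\circ,\rho,\delta)$ satisfies*
$$\|\nabla\ell-b\|\le\rho\delta^{-5},\qquad\langle\nabla\ell-b,y-a\rangle\ge\operatorname{err}(\ell)+\hat\varphi(y-a)-O(\delta\rho^2).$$

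*Proof.* After normalization, the second claim reads $\ell(y)\ge\hat\varphi(y)-O(\delta\rho^2)$.

*Exit at step 1.* Here $\ell(y)=\varphi(y)\ge\hat\varphi(y)$ and $\|\nabla\ell\|\le1\le\rho\delta^{-5}$.

*Exit at step 2.* Since $\ell^\circ(y)\ge-2\rho^2$, we have $\ell(y)=\ell^\circ(y)+3\rho^2\ge\rho^2\ge\hat\varphi(y)$. Also $\|\nabla\ell\|\le\rho+\lambda\le\rho+3\rho\delta^{-4}\le\rho\delta^{-5}$.

*Step 3.* Now $\rho\le\delta^5$ and $\delta^4\rho>\Gamma\ge\|Py\|/K-\rho^2$. The initial value $\alpha=\delta^3\rho$ therefore satisfies $\alpha\ge\rho^2/\delta^2$ and $\|Py\|\le2K\delta\alpha\le r\alpha/2$.

Each call of Solve moves the point by at most the current $\alpha$. Hence all points produced in steps 3 and 4 are within $2\delta^3\rho$ of $y$. Lemma 4 with $c=w$ gives $\|P\bar z\|=O(\delta^2\alpha)\le r\alpha/4$, so its hypotheses persist when $\alpha$ is halved. When the loop ends, $\rho^2\le H=\delta^2\alpha<2\rho^2$.

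*Step 4.* Put $e_i=\nabla\ell_i$ and $D_i=\sum_{k=0}^i\delta^k(e_k-w)$. The update of $c_i$ gives, by induction,
$$D_i=\delta^i(e_i-c_i),\qquad c_{i+1}=w-\delta^{-i-1}D_i .$$
Lemma 4 applies to $c_0$. If it applies to $c_0,\dots,c_i$, then the two expressions for $D_i$ give
$$\|(D_i)_\perp\|=O(\rho),\qquad\|PD_i\|=O(\delta^{i+2}),\tag{7}$$
with constants independent of $i$. For $i<m$ it follows that
$$\|Pc_{i+1}\|=O(\delta)\le\frac1{2K},\qquad\|(c_{i+1})_\perp\|=O(\rho\delta^{-m})=O(\delta^3)\le\delta^2 .$$
Thus Lemma 4 applies in every round.

*The output.* Put $B=\sum_{i=0}^m\delta^i\in[1,1+2\delta]$. Then $\nabla\ell=w+D_m/B$. Since $\delta^{m+4}<\rho$, (7) gives
$$\|\nabla\ell\|=O(\rho\delta^{-2})\le\rho\delta^{-5}.$$

Next we evaluate the cuts at $y_0$. Inequality (4) for round 0, with $u=y_0$, gives
$$\ell_0(y_0)\ge\varphi(y_0)-\delta^4\alpha\ge\hat\varphi(y)-\|y-y_0\|^2-2\delta^2\rho^2=\hat\varphi(y)-O(\delta^2\rho^2).$$
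For $i\ge1$, Lemma 4 and $\|e_i\|\le1$ give
$$\ell_i(y_0)\ge-\|Py_0\|-3\rho\|(e_i)_\perp\|-\operatorname{err}(\ell_i)=-O(\rho^2).$$
These cuts have total weight at most $2\delta$, and $\hat\varphi(y)\le\rho^2$. Hence $\ell(y_0)\ge\hat\varphi(y)-O(\delta\rho^2)$. Finally,
$$|\ell(y)-\ell(y_0)|\le O(\rho\delta^{-2})\cdot2\delta^3\rho=O(\delta\rho^2).\qquad∎$$

### 2.3. The case of regular problems

We now run recursion (3) with Algorithm 1 in place of both oracles. A single parameter $\tau$ is selected adaptively, by testing the gap $G$.

---

**Algorithm 2.** Adaptive Frank–Wolfe method for nonsmooth problems.

*Input:* $x_0\in Q$ and $\varepsilon\in(0,1]$. Put $\tau=1/2$.

1. Put $x=x_0$, $\ell=\ell_{x_0}$, $\rho=1$, and
$$\delta_1=\tau^2,\quad\eta=\delta_1^{11},\quad\delta_2=\delta_1\eta^2,\quad\theta=\delta_1\eta^3\delta_2^{10},\quad T=1/(\tau\eta\theta).$$
2. If $G(x,\ell)\le\varepsilon$, return $(x,\ell)$.
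3. (*Stage.*) Run $T$ steps of (3) from $z_0=x$, $v_0=\nabla\ell$, with
$$\ell^t=\operatorname{Cut}_f(z_t,\ell,3\rho,\delta_1),\qquad g_t=\nabla\ell^t,\qquad s_t=\operatorname{Cut}_\sigma(v_t,x,2\rho/\eta,\delta_2).$$
4. Replace $x$ by $\bar s$, replace $\ell$ by the average $\bar\ell$ of the cuts $\ell^t$, and halve $\rho$.
5. If $G(x,\ell)>3\rho$, halve $\tau$ and go to step 1. Otherwise go to step 2.

---

**Lemma 6.** *Let $\tau$ be small. If $x$ and $\ell$ are $\rho$-accurate at the start of a stage, then $\bar s$ and $\bar\ell$ are $\rho/2$-accurate.*

*Proof.* Use Lemma 2 with $(a,b)=(x^*,g^*)$. Since $\eta\le1/4$, we have $\Phi_0\le\rho^2/\eta$. We show by induction that $\Phi_t\le2\rho^2/\eta$ for all $t\le T$. This bound implies
$$\|q_t\|\le2\rho/\eta,\qquad\|v_t-g^*\|\le2\rho/\eta,\qquad\|z_t-x^*\|=\eta\|v_t-g^*-q_t\|\le3\rho.\tag{8}$$
So Lemma 5 applies to both calls at step $t$. It gives $\|g_t-g^*\|\le3\rho\delta_1^{-5}$ and $\|s_t-z_t\|\le5\rho\eta^{-1}\delta_2^{-5}$. By the choice of parameters, each of the quantities
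$$\eta\|g_t-g^*\|^2,\qquad\frac\theta\eta\|s_t-z_t\|^2,\qquad\delta_1(3\rho)^2,\qquad\delta_2(2\rho/\eta)^2$$
is at most $25\tau^2\rho^2$. Define
$$R_t=\operatorname{err}(\ell^t)+\hat\varphi_1(z_t-x^*)+\langle g^*,s_t-x^*\rangle+\hat\varphi_2(v_t-g^*)\ge0 .$$
Adding the inequalities of Lemma 5 for $f$ and $\sigma$, and applying Lemma 2, we obtain
$$R_t\le\frac{\Phi_t-\Phi_{t+1}}\theta+O(\tau^2\rho^2).\tag{9}$$
Consequently
$$\Phi_{t+1}\le\Phi_0+O(\theta T\tau^2\rho^2)\le(1+O(\tau))\rho^2/\eta\le2\rho^2/\eta,$$
which completes the induction.

Average (9) and use convexity. For some $\Delta=O(\tau\rho^2)$,
$$\operatorname{err}(\bar\ell)+\hat\varphi_1(\bar z-x^*)+\langle g^*,\bar s-x^*\rangle+\hat\varphi_2(\bar v-g^*)\le\Delta.\tag{10}$$
By (3) and (8),
$$\|\bar s-\bar z\|=\frac{\|z_T-z_0\|}{\theta T}\le4\tau\rho,\qquad\|\bar g-\bar v\|=\frac{\|q_T-q_0\|}{\theta T}\le4\tau\rho .$$

By (10) and the definition of the envelopes, there are points $z'$ and $v'$ within $\sqrt\Delta$ of $\bar z$ and $\bar v$, respectively, with $\varphi_1(z'-x^*)\le\Delta$ and $\varphi_2(v'-g^*)\le\Delta$. We therefore have two approximate solution pairs:

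- $g^*\in\partial_\Delta f(z')$, and $\bar s$ minimizes $\langle g^*,\cdot\rangle$ over $Q$ up to $\Delta$;
- $\bar g\in\partial_\Delta f(x^*)$, and $x^*$ minimizes $\langle v',\cdot\rangle$ over $Q$ up to $\Delta$.

Lemma 1(a) gives $\|\bar s-x^*\|=O(\sqrt\tau\rho)$ from the first and $\|\bar g-g^*\|=O(\sqrt\tau\rho)$ from the second. For small $\tau$ both are at most $\rho/2$, and $\Delta\le\rho^2/4$. ∎

We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $K$-regular problem (1), normalized as in Section 1, and every $\varepsilon\in(0,1]$, Algorithm 2 returns $x\in Q$ and a cut $\ell$ with*
$$f(x)-f^*\le G(x,\ell)\le\varepsilon$$
*after at most $K^C\log^2(2/\varepsilon)$ oracle calls. It evaluates $f$ only on $Q$, stores an absolute constant number of vectors, and performs on average a constant number of vector operations per call.*

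*Proof.* The initial point and cut are 1-accurate, by the normalization. If $x$ and $\ell$ are $\rho$-accurate and $\rho\le1$, then $f(x)-f^*\le\rho/2$. Moreover, for $s\in Q$,
$$f^*-\ell(s)\le\operatorname{err}(\ell)+\langle\nabla\ell-g^*,x^*-s\rangle\le\rho^2+\rho .$$
Thus $G(x,\ell)\le3\rho$. By Lemma 6, no restart occurs once $\tau$ is small, so $\tau\ge K^{-C_0}/2$ throughout.

For any $\tau$, a stage begins only when $\varepsilon<G(x,\ell)\le3\rho$. Hence each value of $\tau$ is used for at most $1+\log_2(3/\varepsilon)$ stages.

A stage calls Algorithm 1 exactly $2T$ times, with radii greater than $\varepsilon/3$. Each call runs Solve at most $2+2\log_2(3/\varepsilon)$ times. Both $T$ and the length of Solve are bounded by fixed powers of $1/\tau$. Summing over the dyadic values of $\tau$ gives the bound.

All query points for $f$ are convex combinations of points of $Q$. All averages are kept as running sums, and the procedures are nested to a fixed depth. This proves the remaining claims. ∎

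**Remark 1.** Algorithm 2 also terminates without regularity, after a number of calls polynomial in $1/\varepsilon$. In the first stage after step 1, Algorithm 1 returns ordinary oracle answers. Lemma 2 with $a\in Q$ and $b=0$ then gives $G(\bar z,\bar\ell)\le2\tau$. Since $\|\bar s-\bar z\|\le\tau$, we get $G(\bar s,\bar\ell)\le3\tau$. So the method stops at the latest when $\tau\le\varepsilon/3$.

## 3. Examples and lower bounds

### 3.1. Examples of regular problems

We first bound $K$ for a maximum of smooth functions on a ball. This family contains the smallest enclosing ball objective $\max_k\|x-A_k\|^2$ used in [6]. It also contains Nesterov's example, $\max\{x_1,x_2\}$ on a disc, which after rescaling satisfies the hypotheses below with an absolute constant $\omega$.

**Proposition 1.** *Let $Q$ be the ball of radius $1/2$ about $0$, and let $0<\omega\le1/2$. Let $f$ be the maximum of finitely many convex functions $f_k$ with $\omega^{-1}$-Lipschitz gradients, such that $\|\nabla f_k\|\le1/2$ on $Q$. Let $(x^*,g^*)$ be a solution pair, and let $W$ be the subspace parallel to the affine hull of $\partial f(x^*)$. Suppose that:*

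- *$\|g^*\|\ge\omega$, and $g^*+e\in\partial f(x^*)$ for all $e\in W$ with $\|e\|\le\omega$;*
- *every $f_k$ that is inactive at $x^*$ satisfies $f_k(x^*)\le f^*-\omega$;*
- *$\operatorname{dist}(e,\mathbb Rg^*)\ge\omega\|e\|$ for all $e\in W$.*

*Then the problem is $\omega^{-C}$-regular for an absolute constant $C$.*

*Proof.* In this proof $O(\cdot)$ hides fixed powers of $1/\omega$. Take $W_1=W$ and $W_2=\{0\}$.

The first hypothesis gives $\varphi_1(u)\ge\omega\|P_1u\|$. For $u\perp W$, an active function contributes at most $\|u\|^2/(2\omega)$ to $\varphi_1(u)$. An inactive one contributes at most $-\omega+\|u\|+\|u\|^2/(2\omega)\le\|u\|^2/\omega$.

Put $\nu=g^*/\|g^*\|$. Then $x^*=-\nu/2$ and $2\varphi_2(u)=\|g^*+u\|-\langle g^*+u,\nu\rangle$. Hence
$$\frac{\operatorname{dist}(u,\mathbb Rg^*)^2}{4(\|g^*\|+\|u\|)}\le\varphi_2(u)\le\frac{\|u\|^2}{4\omega}.\tag{11}$$
This proves (R1).

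For (R2), put $e=g-g^*$, $E=\|x-x^*\|+\|e\|$ and $d=\|x-z\|+\|g-v\|$. Since $E\le2+d/\omega$, we may assume $d\le1$, so that $E=O(1)$. Each term on the left of (2) is at most $dE$. On the ball we have $\langle g^*,x-x^*\rangle\ge\omega\|x-x^*\|^2$, so $\|x-x^*\|^2=O(dE)$. Inequality (5), which uses only (R1), gives $\|e_\perp\|^2=O(dE)$. By convexity and (11),
$$2\varphi_2(P_1e/2)\le\varphi_2(v-g^*)+\varphi_2(g-v-e_\perp)=O(dE+d^2).$$
The third hypothesis and (11) now give $\|P_1e\|^2=O(dE+d^2)$. Thus $E^2=O(dE+d^2)$, and $E=O(d)$. ∎

The next theorem covers, for instance, sums and maxima of distances on $\ell_1$-, $\ell_2$-, $\ell_\infty$- and nuclear-norm balls. It gives no bound on $K$.

**Theorem 2.** *Let $Q$ be compact, convex and semialgebraic, and let $f_0:\mathbb R^n\to\mathbb R$ be convex and semialgebraic. For almost every $(p,c)\in\mathbb R^{2n}$, the function $f_0(x+p)+\langle c,x\rangle$ coincides near $Q$ with a convex function for which the normalized problem is $K$-regular for some $K$. In particular, Algorithm 2 solves it in $O(\log^2(2/\varepsilon))$ calls, with a constant depending on the instance.*

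*Proof.* It suffices to consider $p$ in a bounded set. Replace $f_0$ by its infimal convolution with $M\|\cdot\|$. For large $M$ this does not change $f_0$ on a given ball, so we may assume that $f_0$ is Lipschitz. Rescaling changes only the constants in (R1) and (R2), so we ignore the normalization.

*Condition (R1).* Let $h$ be $f_0$ or $\sigma$. By $C^2$ cell decomposition [19], $\mathbb R^n$ is a finite disjoint union of semialgebraic $C^2$ manifolds on each of which $h$ is $C^2$. Let $a$ lie in such a manifold $\mathcal M$, and let $W$ be the normal space at $a$. Every $b\in\partial h(a)$ has tangential part $\nabla_{\mathcal M}h(a)$. Thus $\partial h(a)$ lies in an affine space parallel to $W$.

Call $(a,b)$ *good* if $b$ is interior to $\partial h(a)$ relative to this affine space, and *bad* otherwise. For fixed $a$, the bad $b$ form the relative boundary of a semialgebraic set in a space of dimension $n-\dim\mathcal M$. They therefore form a set of smaller dimension. By the fibre dimension formula [19], the graph of $\partial h$ has dimension at most $n$, and its semialgebraic subset of bad pairs has dimension less than $n$.

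At a good pair, the remainder $\varphi(u)=h(a+u)-h(a)-\langle b,u\rangle$ satisfies the first inequality of (R1) for some $K$. For small $u\in W^\perp$, choose $a'\in\mathcal M$ with $\|a'-a-u\|=O(\|u\|^2)$. The restriction of $h-\langle b,\cdot\rangle$ to $\mathcal M$ is $C^2$ and has a critical point at $a$, so $\varphi(a'-a)=O(\|u\|^2)$. Lipschitz continuity then gives $\varphi(u)=O(\|u\|^2)$. For $u$ bounded away from zero, the same bound follows from Lipschitz continuity alone.

Consider the quadruples with $g\in\partial f_0(z)$ and $-x\in\partial\sigma(v)$, and map them to
$$(p,c)=(z-x,\ v-g).$$
A quadruple is mapped to $(p,c)$ exactly when $z=x+p$ and $(x,v)=(x,g+c)$ is a solution pair of the perturbed problem. Quadruples containing a bad pair form a semialgebraic set of dimension less than $2n$, so their image has measure zero. Outside this image, (R1) holds.

*Condition (R2).* Let $\mathcal T(p,c)$ be the set of vectors $(g,-x)$ arising from quadruples mapped to $(p,c)$. This map has nonempty values and bounded range. It is monotone, because for two quadruples
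$$\langle g-g',p-p'\rangle-\langle x-x',c-c'\rangle=\langle g-g',z-z'\rangle-\langle x-x',v-v'\rangle\ge0 .$$

Mignot's theorem [20] states that a maximal monotone map on a Euclidean space is single-valued and differentiable at almost every interior point of its domain. Apply it to a maximal extension of $\mathcal T$. Since $\mathcal T$ has bounded range, for almost every $(p,c)$ there is $K$ such that
$$\|t'-\mathcal T(p,c)\|\le K\|(p',c')-(p,c)\|\qquad\text{for all }(p',c')\text{ and all }t'\in\mathcal T(p',c').$$
If $(x,v,z,g)$ is as in (R2) for the perturbed objective, then $(g-c,-x)\in\mathcal T(p+z-x,\ c+v-g)$. This proves (R2). ∎

### 3.2. Optimality of the order $\log^2(1/\varepsilon)$

**Theorem 3.** *There are absolute constants $K_0,c_0,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-3}$, there are two families of $K_0$-regular problems in $\mathbb R^n$, with specified oracles, of the following kinds.*

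*(i) The objective is a fixed quadratic, and $Q$ is accessed through its LMO.*

*(ii) The set $Q$ is a fixed ball, the solution is interior, and the strongly convex objective is accessed through its first-order oracle.*

*For either family, every randomized algorithm that makes at most $c_0\log^2(1/\varepsilon)$ calls, at arbitrary points of $\mathbb R^n$, fails on some member with probability at least $1/2$ to return a feasible $\varepsilon$-solution.*

*Proof.* The solution will have $J$ nonzero coordinates, of sizes $4^{-j}$. The oracle reveals the $j$-th of them mixed with noise, and removing that noise takes $j$ calls.

*Construction.* Put $N=J(J+1)/2$ and $m=N+J$. Let $\mathbb R^m$ have the orthonormal basis $e_j$ ($1\le j\le J$), $e_{j,k}$ ($1\le k\le j\le J$). Let $V$ be the span of all the $e_{j,k}$. Let $V_{j,k}$ be the span of those $e_{i,l}$ with $i<j$, or with $i=j$ and $l\le k$. Put
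$$d_j=4^{-j},\qquad x^\circ=\sum_{j=1}^Jd_je_j,\qquad a_j=\sum_{i<j}d_ie_i+2d_je_j,\qquad n_j=\sum_{k=1}^j2^{k-1}e_{j,k}.$$
For $0\le k<j$, define a convex set and a subspace:
$$A_{j,k}=\Big\{a_j+(1+d_j)\big(z+2^{-k}(1-\langle z,n_j\rangle)e_{j,k+1}\big):\ z\in V_{j,k},\ \|z\|\le1\Big\},$$
$$E_{j,k}=\big\{w\in\operatorname{span}(e_1,\dots,e_j)+V_{j,k}:\ (1+d_j)\langle w,e_j\rangle=2d_j\langle w,n_j\rangle\big\}.$$
Number the pairs $(j,k)$ lexicographically by $t=0,\dots,N-1$. Add $A_N=x^\circ+\{z\in V:\|z\|\le1\}$ and $E_N=\mathbb R^m$.

Every $s\in A_{j,k}$ has $\langle s,e_j\rangle=2d_j$ and $\langle s,n_j\rangle=1+d_j$. Hence
$$\{0\}=E_0\subset E_1\subset\dots\subset E_N,\qquad A_t\subset E_{t+1}.$$
All the $A_t$ lie in the ball of radius 5, since $|\langle z,n_j\rangle|\le2^k$ in the definition of $A_{j,k}$.

We claim that
$$\min_{A_t}\langle w,\cdot\rangle\le\min_{A_{t'}}\langle w,\cdot\rangle\qquad(w\in E_t,\ t'>t).\tag{12}$$
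Let $t$ correspond to $(j,k)$, and let $w_V$ be the projection of $w$ onto $V$. The minimum over $A_t$ is
$$\langle w,a_j\rangle-(1+d_j)\|w_V\|,$$
and it is the same for later sets with the same $j$. For a set with first index $i>j$, and for $A_N$, the minimum is at least
$$\langle w,a_j\rangle-d_j\langle w,e_j\rangle-(1+d_j/4)\|w_V\| .$$
Since $|\langle w,e_j\rangle|\le2d_j\|n_j\|\,\|w_V\|\le\frac34\|w_V\|$, (12) follows.

Let $U:\mathbb R^m\to\mathbb R^n$ be a uniformly random linear isometric embedding, and let $\mathbb B$ be the unit ball of $\mathbb R^n$. Put $\xi=d_J^2/(4N)$ and
$$Z_t=\operatorname{conv}\bigcup_{i=0}^t\big(UA_i+\xi(N-i)\mathbb B\big),\qquad Z=Z_N,\qquad x^*=Ux^\circ,\qquad W=UV .$$
For $w\ne0$, the LMO of any $Z_t$ returns the minimizer of least norm. For $w=0$ it returns the single point of $UA_0$. The two problems are
$$\text{(i)}\ \ \min_{x\in Z}\tfrac12\|x\|^2,\qquad\qquad\text{(ii)}\ \ \min_{\|x\|\le1}\Big\{\tfrac12\|x\|^2+\max_{s\in Z}\langle x,-s\rangle\Big\}.$$
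In (ii) the oracle returns the subgradient $x-\operatorname{LMO}_Z(x)$, and the function value is determined by the same LMO answer. The starting point is $\operatorname{LMO}_Z(0)$ in (i) and $0$ in (ii). In both cases, therefore, all information comes from $\operatorname{LMO}_Z$.

*Regularity.* We have
$$\|x^\circ\|<\tfrac13,\qquad\langle x^\circ,a_j-x^\circ\rangle\ge\tfrac{14}{15}d_j^2,\qquad\|a_j-x^\circ\|^2\le\tfrac{16}{15}d_j^2 .$$
The added balls have radius at most $d_J^2/4$. It follows that
$$\langle x^*,s-x^*\rangle\ge\tfrac12\operatorname{dist}(s-x^*,W)^2$$
on each set generating $Z$, and by convexity on all of $Z$. Thus $x^*$ solves both problems.

The function $\psi(u)=\max_{s\in Z}\langle x^*+u,x^*-s\rangle$ consequently satisfies $\psi(u)\le\frac12\|u\|^2$ on $W^\perp$. Because $UA_N\subset Z$, it also satisfies $\psi(u)\ge\|P_Wu\|$ everywhere. Condition (R1) follows:

- in (i), $g^*=x^*$, $\varphi_1=\frac12\|\cdot\|^2$, $W_1=\{0\}$, $\varphi_2=\psi$ and $W_2=W$;
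- in (ii), $g^*=0$, $\varphi_1=\psi+\frac12\|\cdot\|^2$, $W_1=W$, $\varphi_2\ge\frac23\|\cdot\|$ and $W_2=\mathbb R^n$.

For (R2), put $d=\|x-z\|+\|g-v\|$. Both objectives are 1-strongly convex, so (2) gives
$$\|z-x^*\|^2\le\|g-g^*\|\,\|z-x\|+\|g-v\|\,\|x-x^*\|.\tag{13}$$
In (i) we have $g-g^*=z-x^*$, so (13) gives $\|z-x^*\|\le2d$, and (R2) follows.

In (ii) with $v=0$, strong convexity gives $\|z-x^*\|\le\|g\|\le d$. In (ii) with $v\ne0$, we have $\|x\|=1$, $\|x-x^*\|\ge2/3$ and $\|g\|\le7+d$. Then (13) bounds $d$ below by a positive absolute constant, while the left side of (R2) is at most $9+d$. So (R2) holds with an absolute constant. Rescaling by absolute constants gives the normalization of Section 1.

*Slow progress.* Put $N_0=J(J-1)/2$, so that $E_{N_0}=E_{J,0}$ is orthogonal to $e_J$. Let $w_0=0$, let $w_1,\dots,w_{N_0-1}$ be the queries of the algorithm, and let $w_{N_0}$ be its output. Fix the algorithm's random seed, and consider the auxiliary run in which $w_t$ is answered by the LMO of $Z_t$.

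The set $Z_t$ depends only on $U|_{E_{t+1}}$. In the auxiliary run, therefore, $w_t$ depends only on $U|_{E_t}$. Conditionally on this restriction, $U$ maps each unit vector of $E_t^\perp$ to a uniform point on a sphere in a space of dimension at least $n-m$. Hence the conditional expectation of $\operatorname{dist}(U^\top w_t,E_t)^2$ is at most $m\|w_t\|^2/(n-m)$. By Markov's inequality and a union bound, the inequalities
$$\operatorname{dist}(U^\top w_t,E_t)\le\frac\xi{11}\|w_t\|\qquad(t=0,\dots,N_0)\tag{14}$$
all hold except with probability at most $121(N_0+1)m/((n-m)\xi^2)$.

Assume (14), and let $w_t\ne0$. By (12), the minimum of $\langle w_t,\cdot\rangle$ over any later generating set exceeds its minimum over the $t$-th by at least $(\xi-10\xi/11)\|w_t\|>0$. So $Z_t$ and $Z$ have the same minimizers, and the auxiliary run coincides with the true run.

A feasible output has norm at most 6, so (14) gives $|\langle w_{N_0},Ue_J\rangle|\le d_J/2$. Since $\langle x^*,Ue_J\rangle=d_J$, strong convexity shows that its error is at least $16^{-J}/8$.

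Choose the largest $J$ for which this error, after rescaling, exceeds $\varepsilon$. Then $J$ is of order $\log(1/\varepsilon)$, so $N_0-1\ge c_0\log^2(1/\varepsilon)$. Also $\xi^{-2}$ is at most an absolute constant times $J^4\varepsilon^{-2}$. For $n\ge\varepsilon^{-3}$ and $\varepsilon\le\varepsilon_0$, the probability that (14) fails is therefore below $1/2$. Averaging over $U$ gives a fixed instance on which the algorithm fails with probability at least $1/2$. ∎

**Remark 2.** In family (ii) the solution is interior, and strong convexity gives the subgradient form of gradient domination. Thus the geometric rate of [6, Theorem 2] has no dimension-free nonsmooth counterpart, for any method, even on regular problems.

## Conclusion

For a fixed regularity constant $K\ge K_0$, the dimension-free complexity of nonsmooth convex minimization by linear minimizations and feasible subgradients is $\Theta(\log^2(1/\varepsilon))$. The upper bound is attained by an adaptive Frank–Wolfe method that stores a constant number of vectors and certifies its output. It applies to almost every shifted and linearly perturbed convex semialgebraic problem, with a constant that depends on the instance.

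The optimality concerns the dependence on $\varepsilon$ only. The parameters of Algorithm 2 were chosen to keep the proofs short, and the resulting power of $K$ is very large. We make no claim of practical efficiency, and the best dependence on $K$ remains open.
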